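# Two-Dimensional Rangesums with Logarithmic Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *rangesum query* to an $N\times N$ array asks for the sum of the entries in a rectangle. A histogram answers such queries approximately. We ask how much space is needed to answer them exactly. An array of bits needs $N^2$ bits, and the known structures with polylogarithmic query cost use $N^2/(\log N)^{O(1)}$ bits more. We show that $N^2+O(\log N)$ bits suffice for every array, with $(\log N)^{O(1)}$ bit probes per query.

The result rests on a general theorem. Suppose the answers to queries about a *random* object can be generated by reading $t$ bits per query from an arbitrarily long random string. Then the objects generated with probability at least $2^{-k}$ can be *stored* in $k+\log k+O(1)$ bits, with $O(t\log k)$ probes per query. This is a converse to Viola's reduction from succinct data structures to sampling. It also shows that an array of counts can be compressed to its code length under any histogram, up to a logarithmic number of bits per bucket, while answering rangesums exactly with polylogarithmically many probes per bucket.

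All results are in the bit-probe model: computation is free, the decoder is nonuniform, and the encoder may search exhaustively.

## 1 Introduction

Let $\mathbf A$ be an $N\times N$ array. A rangesum query specifies intervals $I$ and $J$ and asks for $\mathbf A(I\times J)=\sum_{i\in I,\,j\in J}\mathbf A[i,j]$. In a database, this is the size of a selection on two attributes or an aggregate over a data cube. A table of prefix sums answers every query with four lookups, but it is larger than the data. We want a representation that is both small and quick to query.

Muthukrishnan and Strauss [10] studied the lossy version of this problem in one dimension, where the representation is a histogram. Their dynamic algorithm uses *range-summable random variables*. Following an idea of Naor and Reingold (see [5, 6]), a random array is generated from the top down, so that any rangesum depends on only a few random choices. There, the random array serves to sketch the data. We use the same device in the opposite direction: we choose the random bits so that the generated array *is* the data, and we store a short description of those bits.

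The *redundancy* of an exact representation is its size minus the information-theoretic minimum. For one-dimensional arrays of $n$ bits, it is well understood. If the array is kept verbatim beside an index, polylogarithmic query cost forces redundancy $n/(\log n)^{O(1)}$ [7]. Pătraşcu [13] showed that recoding the array removes this barrier: in the cell-probe model, $O(\log n)$ probes allow constant redundancy. The full tradeoff was settled in [14, 17].

In two dimensions there are structures of size $1+o(1)$ times optimal [4]; see also [11]. To our knowledge, all previous structures for bit arrays with polylogarithmic query cost have redundancy at least $N^2/(\log N)^{O(1)}$. The one-dimensional method encodes the two halves of an interval given a single number, their total. The corresponding summary of a square is the list of all its row and column sums. This list is too long for a query to read. Its entries are also dependent, and ignoring the dependence wastes space in every square of the recursion.

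Viola [15] observed that a succinct data structure, run on random memory contents, generates each object with nearly its fair probability. Lower bounds for sampling therefore imply lower bounds for data structures. A sampler seems much more powerful than a data structure, since it may use any number of random bits. We show that this advantage is worth only a logarithmic factor in probes and a logarithmic number of bits.

Our main results, all in the bit-probe model, are as follows.

1. *Every $N\times N$ bit array can be stored in $N^2+O(\log N)$ bits so that every rangesum query is answered exactly with $(\log N)^{O(1)}$ probes* (Theorem 4.1).

   The decoder is deterministic, and both bounds hold in the worst case.

2. *For any set of queries, if a sampler reads $t$ random bits per query, then the objects it generates with probability at least $2^{-k}$ can be stored in $k+\log k+O(1)$ bits, with $O(t\log k)$ probes per query* (Theorem 3.1).

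   The bounds do not depend on the total number of random bits.

3. *Let $\mathbf A$ be an $N\times N$ array of counts with total $T$, and let $\mathbf H$ be any $B$-bucket histogram under which $\mathbf A$ has likelihood $P_{\mathbf H}(\mathbf A)>0$. Then $\mathbf A$ can be stored in $\log(1/P_{\mathbf H}(\mathbf A))+O(B\log(NT))$ bits, with exact rangesums in $O(B\log^4(NT))$ probes* (Theorem 3.2).

We now outline the techniques. For the second result, each random bit of the sampler is replaced by the parity of $O(\log k)$ memory bits. Sparse parities and the second moment method have been used for lossy source coding [16], and isoperimetry has been used to analyze sparse parity constraints in model counting [8]. Here hypercontractivity makes the second moment argument work for an arbitrary target set.

The first result then needs a range-summable array of random signs. Meng et al. [9] give two-dimensional generators for Gaussian and Poisson entries and leave signs open. Moreover, closeness in statistical distance is not enough for us: *every* array, however unusual, must appear with nearly its fair probability.

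We start from the Fourier integral that Canfield, Greenhill and McKay [2] use to count matrices with given line sums. We show that, for moderate line sums, its ratio to a Gaussian density has an almost unbiased estimator that reads polylogarithmically many of the sums. This lets us correct a Gaussian generator locally. Unusual parts of the array are handled by rare escape moves. We show that the probability lost by escaping is repaid by the large Haar coefficients that made the escapes necessary.

## 2 Preliminary Definitions

We write $[N]=\{0,\dots,N-1\}$, with $N\ge2$, and $\log$ for the base-2 logarithm. By inclusion and exclusion, it suffices to answer *prefix queries* $[0,i]\times[0,j]$. We call $(i,j)$ the *corner* of such a query.

Fix a finite set of queries, and identify an *object* with its vector of answers. A *sampler* with $t\ge1$ probes has, for each query, a decision tree of depth at most $t$ over a common string of bits. The *weight* of an object is the probability, over a uniformly random string, that all the trees give that object's answers. On other strings the answers need not be consistent with anything.

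A *representation* of a set of objects, with $s$ bits and $t$ probes, is a sampler over $s$ bits in which each of these objects has positive weight. An object is stored as any string that produces it. This is the usual bit-probe model, and upper bounds in it also hold in the cell-probe model.

It is convenient to allow random choices other than fair bits. A *generator* is a sequence of at most $M$ random *draws*, each with at most $2^b$ possible outcomes given the earlier ones. A query adaptively inspects at most $t$ draws. It may inspect a draw only when the draws it has already seen determine the conditional distribution of that draw given all earlier ones. Weights are defined as before.

**Lemma 2.1.** *A generator can be converted to a sampler with $t(b+\lceil\log 2M\rceil)$ probes in which every object keeps at least half its weight.*

**Proof:** Give each draw its own word of $w=b+\lceil\log 2M\rceil$ bits. Assign $\lceil(1-\frac1{2M})p2^w\rceil$ values of the word to each outcome of conditional probability $p$. This uses at most $(1-\frac1{2M})2^w+2^b\le2^w$ values. Give the remaining values to some possible outcome. Let the assignment depend only on the conditional distribution, so that a query can decode each draw it inspects. Every sequence of outcomes keeps a fraction $(1-\frac1{2M})^M\ge\frac12$ of its probability. ∎

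Two strings $y,y'\in\{0,1\}^R$ are *$r$-correlated* if $y$ is uniform and $y'$ is obtained by flipping each bit of $y$ independently with probability $(1-r)/2$. The small-set expansion theorem [12, Section 9.5] says that, for a set $U$ of density $\mu$,

$$\Pr[y\in U,\ y'\in U]\le\mu^{2/(1+|r|)}.\tag{1}$$

It is usually stated for $r\ge0$. The case $r<0$ follows because the left side is a polynomial in $r$ with nonnegative coefficients.

We also use Bernstein's inequality and Gaussian concentration. The latter says that a real $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $y$ with probability at most $2e^{-y^2/2\ell^2}$.

## 3 From Samplers to Representations

In this section we prove the general theorem and give a first application.

### 3.1 Sparse Affine Maps

Let $k\ge2$ and $\Delta=\lceil3\log k\rceil$. Choose a map $\Gamma:\{0,1\}^k\to\{0,1\}^R$ at random as follows. Each output bit has the form $c\oplus z_{i_1}\oplus\dots\oplus z_{i_\Delta}$, where $z$ is the input. The bit $c$ and the indices are uniform and independent, and are chosen afresh for each output bit.

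**Lemma 3.1.** *For every $R$ and every $U\subseteq\{0,1\}^R$ of density at least $2^{-k}$, the image of $\Gamma$ meets $U$ with probability at least $1/10$.*

**Proof:** By adding dummy coordinates and shrinking $U$, assume that the density is exactly $2^{-k}$. Let $Y$ count the inputs $z$ with $\Gamma(z)\in U$. Then $E[Y]=1$.

If $z$ and $z'$ are at Hamming distance $j$, then $\Gamma(z)$ and $\Gamma(z')$ are $r_j$-correlated, where $r_j=(1-2j/k)^\Delta$. By (1),

$$E[Y^2]\le\sum_{j=0}^k\binom kj2^{-k\eta_j},\qquad\eta_j=\frac{1-|r_j|}{1+|r_j|}.$$

First let $j\le k/8$. Since $r_j\le e^{-2j\Delta/k}$, we have $\eta_j\ge\tanh(j\Delta/k)\ge\frac34\min(1,j\Delta/k)$. There are three kinds of terms.

- The term $j=0$ is $1$.
- A term with $1\le j\le k/\Delta$ is at most $k^j2^{-3j\Delta/4}\le2^{-j}$.
- The terms with $k/\Delta<j\le k/8$ total at most $2^{0.55k}\,2^{-3k/4}\le1$.

So the terms with $j\le k/8$ total at most 3. By symmetry, so do those with $j\ge7k/8$.

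For the remaining $j$ we have $|r_j|\le(3/4)^\Delta\le1/k$, so $k\eta_j\ge k-2$. These terms total at most 4. Hence $E[Y^2]\le10$, and $\Pr[Y>0]\ge E[Y]^2/E[Y^2]\ge1/10$. ∎

**Theorem 3.1.** *Fix a sampler with $t$ probes and an integer $k\ge2$. The objects of weight at least $2^{-k}$ have a representation with $k+\lceil\log7k\rceil$ bits and $t\lceil3\log k\rceil+\lceil\log7k\rceil$ probes.*

**Proof:** For each such object, let $U$ be the set of strings that produce it. These sets are disjoint, so there are at most $2^k$ of them. Choose $7k$ maps independently. Since $2^k(9/10)^{7k}<1$, there is a choice for which every $U$ meets the image of some map. Fix that choice.

Store an object as the index of a suitable map $\Gamma$, together with an input $z$ such that $\Gamma(z)\in U$. A query reads the index and runs the sampler on $\Gamma(z)$. Each bit of $\Gamma(z)$ costs $\Delta$ probes to $z$. ∎

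Conversely, a representation with $k$ bits is itself a sampler in which every represented object has weight at least $2^{-k}$. Thus the two notions are equivalent up to the overheads in the theorem.

### 3.2 Histograms with Exact Answers

Let $\mathbf A$ be an $N\times N$ array of nonnegative integers with total $T\ge1$. A *$B$-bucket histogram* $\mathbf H$ is an array that is constant on each of $B$ rectangles partitioning $[N]^2$. We take $\mathbf H$ to be nonnegative with total $T$. The *likelihood* $P_{\mathbf H}(\mathbf A)$ is the probability that $T$ independent points, each with distribution $\mathbf H/T$, have cell counts $\mathbf A$.

**Lemma 3.2.** *The rangesums of at most $T$ independent uniform points in a rectangle of $[N]^2$ have a generator with $M=O(NT)$, $b=O(\log(NT))$ and $t=O(\log^2(NT))$.*

**Proof:** We generate a random instance of Chazelle's range counting structure [3]. First generate the number of points in each row, by binomial splits down a balanced tree. Number the points in row order. The points in rows $[0,i]$ are then an initial segment, whose length is found from $O(\log N)$ draws.

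Next take a balanced tree over the columns. Give each internal node a sequence of $T$ independent bits, biased according to the sizes of its two subtrees. The $j$th point to reach the node goes left or right according to the $j$th bit. This gives the points independent uniform columns.

Generate each bit sequence from the top down, by a binomial total followed by hypergeometric splits. Any prefix sum of it then costs $O(\log2T)$ draws. A prefix query follows one path in the column tree and needs one prefix sum at each node. ∎

**Theorem 3.2.** *For each $N$ and $T$ there is a decoder with the following property. For every $\mathbf A$ and every $B$-bucket histogram $\mathbf H$ with $P_{\mathbf H}(\mathbf A)>0$, there is a string of $\log(1/P_{\mathbf H}(\mathbf A))+O(B\log(NT))$ bits from which the decoder answers each rangesum query to $\mathbf A$ exactly, with $O(B\log^4(NT))$ probes.*

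**Proof:** Let $T_i$ be the total of $\mathbf A$ in bucket $i$. Let $p_i$ be the probability that $T_i$ uniform points in that bucket reproduce $\mathbf A$ there. Then $\prod_ip_i$ is the likelihood conditioned on the bucket totals, so it is at least $P_{\mathbf H}(\mathbf A)$.

Store bucket $i$ by Lemmas 3.2 and 2.1 and Theorem 3.1, with $k_i=\lceil\log(1/p_i)\rceil+2=O(T\log N)$. A header lists $B$, the rectangles, and the numbers $T_i$ and $k_i$. A query reads the header and adds the answers from the buckets. ∎

The generator in Lemma 3.2 also chooses an order for the points within each row, which is not part of $\mathbf A$. Theorem 3.1 removes the cost of such choices automatically. The next section relies heavily on this.

## 4 Arbitrary Arrays

We now build a generator in which every bit array has weight at least $2^{-N^2-O(\log N)}$. We work with the sign array $X=2\mathbf A-1$. Put $\nu=\lceil\log N\rceil$ and $\epsilon=N^{-10}$. We may assume that $N$ is larger than any given constant. All implied constants are absolute.

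### 4.1 Blocks and Coefficients

Split $[N]$ recursively, dividing each interval $I$ with $|I|\ge2$ into halves $I_0,I_1$ whose lengths differ by at most one. Let $h_I$ be the unit vector supported on $I$ that has sum zero, is constant on each half, and is positive on $I_0$. Its entries have absolute value at most $\sqrt{2/|I|}$, and its two values on $I$ differ by

$$\delta_I=\sqrt{|I|/(|I_0||I_1|)}.$$

Add one more index $*$, where $h_*$ is the constant unit vector, $\delta_*=N^{-1/2}$ and $*_0=[N]$. Order the intervals by inclusion, with $*$ above all of them.

The products $h_a=h_I\otimes h_J$, for $a=(I,J)$, form an orthonormal Haar basis. We order the pairs coordinatewise. The *coefficients* of an array $X$ are $\xi_a=\langle h_a,X\rangle$. A coefficient *covers* the cells in the support of $h_a$. Each cell is covered by $O(\nu^2)$ coefficients. The answer to a prefix query is a fixed linear combination of those that cover its corner.

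Modulo the vectors above it, $h_I$ equals $\delta_I1_{I_0}$. Therefore

$$\xi_a=\delta_I\delta_J\,X(I_0\times J_0)+(\text{a fixed linear combination of coefficients above }a).$$

Given the coefficients above $a$, call a value of $\xi_a$ *allowed* if it arises by replacing $X(I_0\times J_0)$ with an integer of the same parity as $|I_0||J_0|$. The allowed values form an arithmetic progression with step $d_a=2\delta_I\delta_J$. Define

$$\gamma_a(\xi)=d_a(2\pi)^{-1/2}e^{-\xi^2/2}.$$

A *block* is a product $Q=K\times K'$ of two intervals at the same depth $j$. Its *side* is $L=N/2^j$, so $p=|K|$ and $q=|K'|$ are within 1 of $L$. A block has four children, unless $L<2\nu^{60}$, in which case it is a *leaf*. Thus all blocks have $L\ge\nu^{60}$.

A nonleaf block *owns* the $p+q-3$ coefficients $(I,K')$ with $I\subseteq K$ and $(K,J)$ with $J\subseteq K'$. Coefficients with a $*$ are called *initial*. Every other coefficient is supported inside a leaf.

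Let $V_Q$ be the space of arrays on $Q$ of the form $v[i,j]=\alpha_i+\beta_j$. It has dimension $m=p+q-1$. The orthogonal projection onto $V_Q$ has diagonal entries $\frac1p+\frac1q-\frac1{pq}\le3/L$. Hence

$$\|v\|_\infty^2\le(3/L)\|v\|^2\qquad(v\in V_Q).\tag{2}$$

The *profile* of an array on $Q$ is its projection $u$ onto $V_Q$. It carries the same information as the row and column sums. A *lattice profile* is the profile of an array of odd integers. Let $P(u)$ be the probability that a uniform sign array on $Q$ has profile $u$, and put

$$c_Q=\frac{(2/\pi)^{m/2}}{\sqrt{p^{q-1}q^{p-1}}},\qquad G(u)=c_Qe^{-\|u\|^2/2},\qquad\rho(u)=\frac{P(u)}{G(u)}.$$

**Lemma 4.1.** *Let $Q$ be a nonleaf block with profile $u$, whose children have profiles $u_1,\dots,u_4$. Let $a$ range over the coefficients owned by $Q$.*

*(a) The $u_c$ are the restrictions of $u+\sum_a\xi_ah_a$. Also $\sum_a|h_a[x]|\le16/\sqrt L$ for every cell $x$.*

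*(b) Start from an array of odd integers, and replace the coefficients owned by $Q$, from the top down, with any allowed values. The resulting $u_c$ are lattice profiles.*

*(c) $G(u)\prod_a\gamma_a(\xi_a)=\prod_cG(u_c)$.*

*Similarly, when $a$ ranges over the initial coefficients, the root profile is $u=\sum_a\xi_ah_a$, and we have $\sum_a|h_a[x]|\le16/\sqrt N$ and $\prod_a\gamma_a(\xi_a)=G(u)$.*

**Proof:** (a) On each child, $h_a$ depends on only one coordinate. So $h_a$ lies in the direct sum of the four child spaces, and it is orthogonal to $V_Q$. That sum has dimension $2p+2q-4$, so the $h_a$ span the complement of $V_Q$ in it. Nested intervals of length at least 2 grow by a factor of at least $3/2$. Thus $\sum_{I\ni i}\sqrt{2/|I|}<5.5$, which gives the stated bound.

(b) For $a=(I,J)$, take $i\in I_0$, $i'\in I_1$, $j\in J_0$ and $j'\in J_1$. Adding $2(e_i-e_{i'})\otimes(e_j-e_{j'})$ to the array changes $\xi_a$ by $d_a$, and otherwise changes only coefficients below $a$. Working downward, we realize all the chosen values by an array of odd integers.

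(c) The exponents agree by (a). Telescoping gives $\prod_{I\subseteq K}\delta_I^2=p$, and likewise for $K'$. So

$$\prod_ad_a=2^{p+q-3}\sqrt{pq}\;\delta_K^{\,q-2}\delta_{K'}^{\,p-2}.$$

Let $p_0,p_1$ and $q_0,q_1$ be the lengths of the halves of $K$ and $K'$. The product of the four quantities under the square roots in the children's constants is $(p_0p_1)^{q-2}(q_0q_1)^{p-2}$. Substituting $\delta_K^2=p/(p_0p_1)$ and $\delta_{K'}^2=q/(q_0q_1)$ shows that the constants agree.

Finally, the initial vectors are a basis of the root space. The bound on their entries follows as in (a), and their steps have product $2^{2N-1}N^{1-N}$, as required. ∎

### 4.2 Counting Arrays with a Given Profile

Fix a block $Q$. We prove two facts about $\rho$: an upper bound for all lattice profiles, and a local estimator for moderate ones.

Let $\theta[i,j]=\alpha_i+\beta_j$, where the angles are independent and uniform modulo $\pi$. Then $\theta$ is uniform on the torus $V_Q/(V_Q\cap\pi\mathbb Z^Q)$.

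All but one of the row and column indicators form a basis of $V_Q\cap\mathbb Z^Q$. By the matrix-tree theorem for the complete bipartite graph, their Gram determinant is $p^{q-1}q^{p-1}$. The torus therefore has volume $(2\pi)^{m/2}/c_Q$.

For a lattice profile $u$ and any $v\in V_Q$, Fourier inversion gives

$$P(u)=E_\theta\Big[e^{-\langle v+\mathrm i\theta,\,u\rangle}\prod_{x\in Q}\cosh(v_x+\mathrm i\theta_x)\Big].\tag{3}$$

Indeed, the integrand is the average of $e^{\langle v+\mathrm i\theta,X-u\rangle}$ over sign arrays $X$, with the bilinear inner product. Averaging over $\theta$ leaves exactly those $X$ with profile $u$.

For real $y$ and $\phi$ we have $|\cosh(y+\mathrm i\phi)|^2=\cosh^2y-\sin^2\phi$. Since $\cosh y\le e^{y^2/2}$ and $\cosh^{-2}y\ge1-y^2$,

$$|\cosh(y+\mathrm i\phi)|\le\exp\big(\tfrac12y^2-\tfrac12(1-y^2)\sin^2\phi\big).\tag{4}$$

Put $F_\kappa(\theta)=\exp(-\frac\kappa2\sum_x\sin^2\theta_x)$. For $s\le\nu^5$, let $D_s=\{\theta\in V_Q:\|\theta\|_\infty\le s/\sqrt L\}$. This set embeds in the torus.

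**Lemma 4.2.** *There is a constant $C$ such that, for $\frac12\le\kappa\le1$ and $C\sqrt\nu\le s\le\nu^5$,*

$$E[F_\kappa;\ \theta\notin D_s]\le e^{-\Omega(s^2)}E[F_\kappa],\qquad E[F_\kappa]\le c_Q\,e^{O(\nu+L(1-\kappa))}.$$

**Proof:** Restricting all angles to $[-L^{-1/2},L^{-1/2}]$ shows that $E[F_\kappa]\ge e^{-O(L\nu)}$. Now give the angles the density proportional to $F_\kappa$. For large $C$, except with probability $e^{-s^2}$,

$$\sum_x\sin^2\theta_x\le Ls^2/100.\tag{5}$$

The real part of $(\sum_ie^{2\mathrm i\alpha_i})(\sum_je^{2\mathrm i\beta_j})$ is $pq-2\sum_x\sin^2\theta_x$. So (5) implies that the two factors have modulus at least $p/2$ and $q/2$, respectively.

Condition on any $\beta$ with $\sum_je^{2\mathrm i\beta_j}=re^{2\mathrm i\omega}$ and $r\ge q/2$. Each $\alpha_i$ then has density proportional to $\exp(-\frac{\kappa r}2\sin^2(\alpha_i+\omega))$. It lies within $s/(8\sqrt L)$ of $-\omega$ modulo $\pi$, except with probability $e^{-\Omega(s^2)}$. The same argument applies with $\alpha$ and $\beta$ exchanged.

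By a union bound, except with probability $e^{-\Omega(s^2)}$, (5) holds and each of the two families of angles lies in an arc of length $s/(4\sqrt L)$. By (5), some $\theta_x$ is within $s/(2\sqrt L)$ of zero modulo $\pi$. Hence $\theta\in D_s$, which proves the first claim.

For the second, take $s=C\sqrt\nu$, so that $D_s$ carries at least half of $E[F_\kappa]$. On $D_s$ we have $\sin^2\theta_x\ge(1-s^2/L)\theta_x^2$. A Gaussian integral over $V_Q$ now gives $E[F_\kappa]\le2c_Q\,(\kappa(1-s^2/L))^{-m/2}$. ∎

**Lemma 4.3.** *Let $u=u'+w$ be a lattice profile, where $u',w\in V_Q$ and $\|u'\|_\infty=O(\sqrt{\nu/L})$. Then $\rho(u)\le\exp(\|w\|^2/3+O(\nu))$.*

**Proof:** Use (3) with $v=u'+w/3$. We have $v_x^2\le2\|u'\|_\infty^2+\frac29w_x^2$. Put $\kappa=1-2\|u'\|_\infty^2$. By (4), the integrand has modulus at most

$$\exp\big(-\langle v,u\rangle+\tfrac12\|v\|^2+\tfrac19\|w\|^2\big)F_\kappa(\theta).$$

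The first two terms in the exponent sum to $-\frac12\|u\|^2+\frac29\|w\|^2$. Apply Lemma 4.2. ∎

Call a profile *good* if $\|u\|_\infty\le\nu^2/\sqrt L$.

**Lemma 4.4.** *There are a random list $S$ of at most $2\nu^{70}$ cells of $Q$ and functions $\rho_S(u)\in[e^{-\nu^{21}},e^{\nu^{21}}]$, depending on $u$ only at the listed cells, with the following property. For every good lattice profile $u$, we have $|\ln\rho(u)|=O(\nu^8)$ and*

$$E_S[\rho_S(u)]=(1\pm e^{-\nu^2})\rho(u),\qquad\Pr_S\big[\rho_S(u)/\rho(u)\notin[\tfrac12,2]\big]\le e^{-\nu^{25}}.$$

**Proof:** Use (3) with $v=u$. Apply (4) and Lemma 4.2 with $\kappa=1-\nu^4/L$ and $s=\nu^5$. The region outside $D_s$ contributes at most $e^{-\Omega(\nu^{10})}G(u)$ in absolute value.

Near zero, write $\cosh z=\exp(z^2/2+\varphi(z))$, where $\varphi(z)=O(|z|^4)$ and $\varphi'(z)=O(|z|^3)$. Let $g$ be a standard Gaussian vector in $V_Q$. Let $\bar g_x$ be $g_x$ clipped to $[-\tau,\tau]$, where $\tau=\nu^5/\sqrt L$. Put

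$$f=\sum_{x\in Q}\varphi(u_x+\mathrm i\bar g_x).$$

On $D_s$, the terms of the exponent in (3) other than $\varphi$ sum to $-\frac12\|u\|^2-\frac12\|\theta\|^2$. Therefore

$$\rho(u)=E[e^f;\ \|g\|_\infty\le\tau]\pm e^{-\Omega(\nu^{10})}.$$

Replacing $g$ by $-g$ conjugates $f$, so $f_0=E[f]$ is real. Each $g_x$ has variance at most $3/L$, so $|f_0|=O(\nu^8)$.

As a function of $g$, $f$ has Lipschitz constant $O(\tau^3L)=O(\nu^{-15})$. Gaussian concentration gives

$$\Pr[|f-f_0|>y]\le4e^{-\Omega(y^2\nu^{30})}.\tag{6}$$

Thus $E[e^f]=(1+o(1))e^{f_0}$ and $E[|e^f|^2]=O(e^{2f_0})$. Also $\Pr[\|g\|_\infty>\tau]\le e^{-\Omega(\nu^{10})}$. By Cauchy–Schwarz we may drop the restriction on $g$, and we get

$$\rho(u)=(1\pm e^{-\Omega(\nu^{10})})E[e^f]=(1+o(1))e^{f_0}.\tag{7}$$

We estimate $e^f$ by the Poisson product estimator (see [1]). Put $y_x=pq\,\varphi(u_x+\mathrm i\bar g_x)$. Then $f$ is the average of the $y_x$, and $|y_x|=O(\nu^{20})$. Let $S$ consist of a Poisson number, with mean $\lambda=\nu^{70}$, of independent uniform cells. For

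$$Y=\prod_{x\in S}(1+y_x/\lambda)$$

we have $E_S[Y]=e^f$ exactly. Replace any list longer than $2\lambda$ by a dummy list with no cells, for which $Y=0$. By Cauchy–Schwarz, this changes the mean by $e^{-\Omega(\lambda)}$. Now $|Y|\le e^{O(\nu^{20})}$ always.

Given $g$, Bernstein's inequality shows that $\lambda^{-1}\sum_{x\in S}y_x$ is within $1/20$ of $f$, except with probability $e^{-\Omega(\nu^{30})}$. For a list that was not replaced, this sum differs from $\sum_{x\in S}\ln(1+y_x/\lambda)$ by $O(\nu^{40}/\lambda)=o(1)$. Together with (6), this gives $|Ye^{-f_0}-1|\le1/5$, except with probability $e^{-\Omega(\nu^{30})}$ over $g$ and $S$.

The number $E_g[Y]$ is real, and it depends on $u$ only at the cells of $S$. By Markov's inequality and the bound on $|Y|$, it lies in $[\frac34e^{f_0},\frac54e^{f_0}]$, except for a set of lists of probability $e^{-\Omega(\nu^{30})}$.

Define $\rho_S(u)$ to be $E_g[Y]$ clipped to $[e^{-\nu^{21}},e^{\nu^{21}}]$. If a listed value of $u$ exceeds $\nu^2/\sqrt L$ in absolute value, define it to be 1 instead. For good $u$, clipping affects only the exceptional lists, so it changes the mean by $e^{-\Omega(\nu^{30})}$. The claims follow from (7). ∎

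### 4.3 The Generator

We use two distributions for an initial or owned coefficient $\xi_a$, given the coefficients above it.

The *narrow law* is $\gamma_a$ restricted to the allowed values with $|\xi|\le\nu^2/40$, and normalized. These coefficients have $d_a=O(\nu^{-30})$. By Poisson summation and the Gaussian tail bound, each value in this range has probability $(1\pm\epsilon)\gamma_a(\xi)$.

The *wide law* uses the narrow law with probability $1-\epsilon$. Otherwise it is uniform on the allowed values in $[-N,N]$, of which there are at most $3N/d_a$. Call $\xi$ *large* if $\xi^2>200\nu$. An allowed value $\xi\in[-N,N]$ has wide probability at least

$$(1-2\epsilon)\gamma_a(\xi)\ \text{ if it is not large},\qquad e^{0.45\xi^2}\gamma_a(\xi)\ \text{ if it is large}.\tag{8}$$

The second bound holds because $\epsilon d_a/(3N)\ge N^{-12}e^{\xi^2/2}\gamma_a(\xi)$.

The generator has three stages.

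1. Draw the initial coefficients from their wide laws, from the top down.
2. Visit the nonleaf blocks from the root down. With probability $\epsilon$, a block *escapes* and draws the coefficients it owns from their wide laws. Otherwise it makes a *regular split*, described below.
3. Fill each leaf with a uniformly random sign array having the profile determined so far. If there is none, fill it with ones.

A query is answered from the coefficients covering its corner. Those inside a leaf are computed from the leaf's contents.

We now describe a regular split of a block with profile $u$. Let $\xi$ be the vector of coefficients it owns. Let $\mu(\xi)$ be the distribution obtained by drawing them from their narrow laws, from the top down. Let $S=(S_1,\dots,S_4)$ consist of independent lists from Lemma 4.4, one for each child. Put

$$r_S(\xi)=\prod_c\rho_{S_c}(u_c),\qquad Z_S=\sum_\xi\mu(\xi)r_S(\xi).$$

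The split proceeds as follows.

- Draw independent copies $S^0,S^1,\dots,S^{\nu^2}$ of $S$.
- Accept each $S^j$, for $j\ge1$, with probability $\min(1,Z_{S^j}/(400Z_{S^0}))$. Let $S$ be the first accepted copy, or $S^0$ if there is none.
- Draw $\xi$ with probability $\mu(\xi)r_S(\xi)/Z_S$.

The last step is carried out in two parts. The function $r_S$ involves only coefficients that cover a listed cell, and this set is closed upward. We choose the block's coefficients in this set by one *joint draw*. Each remaining coefficient is then a separate draw from its narrow law.

**Lemma 4.5.** *This is a generator with $M=N^{O(1)}$ and $b,t=\nu^{O(1)}$.*

**Proof:** The bounds on $M$ and $b$ are immediate. A query follows the path from the root to the leaf containing its corner.

At each nonleaf block on the path, it inspects the escape coin. If the split is regular, it inspects all the lists. For each listed cell it then inspects, from the top down, the covering coefficients that are initial or owned by proper ancestors of the block. These determine $u$ at the listed cells, and they determine each $Z_{S^j}$. The query may now inspect the acceptance coins and the joint draw.

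After this, the distribution of any remaining coefficient of the block is determined by the coefficients above it. All proper ancestors lie on the same path and have already been processed, so the procedure never branches.

At the leaf, the query inspects the initial and owned coefficients covering each of its cells, and then its contents. In all, $\nu^{O(1)}$ cells are involved, each covered by $O(\nu^2)$ coefficients. ∎

**Lemma 4.6.** *Suppose the coefficients drawn before a regular split agree with those of a sign array, and the block has a good profile $u$. Then every $\xi$ in the support of $\mu$ is produced with probability at least*

$$(1-N^{-7})\,\frac{\prod_cP(u_c)}{P(u)}.$$

**Proof:** By Lemma 4.1, each such $\xi$ gives lattice profiles with

$$\|u_c\|_\infty\le(1+\tfrac{16}{40})\nu^2/\sqrt L\le\nu^2/\sqrt{L/2}.$$

So the $u_c$ are good. Put $r(\xi)=\prod_c\rho(u_c)$ and $Z=\sum_\xi\mu(\xi)r(\xi)$. By Lemma 4.1(c),

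$$\mu(\xi)r(\xi)=(1\pm N^{-8})\prod_cP(u_c)\big/G(u).$$

Distinct $\xi$ give distinct quadruples of profiles, and each quadruple implies the profile $u$. So the products $\prod_cP(u_c)$ sum to at most $P(u)$. It follows that

$$\frac{\mu(\xi)r(\xi)}Z\ge(1-2N^{-8})\frac{\prod_cP(u_c)}{P(u)}.\tag{9}$$

Lemma 4.4 gives $E_S[r_S(\xi)]=(1\pm5e^{-\nu^2})r(\xi)$. It also gives $r_S(\xi)/r(\xi)\in[\frac1{16},16]$, except with probability $4e^{-\nu^{25}}$. By Markov's inequality, with probability at least $1-e^{-\nu^{24}}$ over $S$, the exceptional $\xi$ have $\mu$-mass at most $e^{-\nu^{24}}$. Call such an $S$ *typical*. All values of $r$ and $r_S$ lie between $e^{-4\nu^{21}}$ and $e^{4\nu^{21}}$, so a typical $S$ has $Z/20\le Z_S\le20Z$.

Fix a typical $S^0$, and let $H=400Z_{S^0}$, so that $20Z\le H\le8000Z$. A typical $S$ is accepted with probability exactly $Z_S/H$. The overall acceptance probability $\sigma$ of one trial is at least a positive constant, and at most $(1+5e^{-\nu^2})Z/H$. Hence a given typical $S$ is selected with probability at least

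$$\Pr[S]\,\frac{Z_S}H\cdot\frac{1-(1-\sigma)^{\nu^2}}\sigma\ \ge\ (1-N^{-8})\Pr[S]\,\frac{Z_S}Z.$$

Multiply by $\mu(\xi)r_S(\xi)/Z_S$ and sum over typical $S$. The atypical $S$ contribute at most $e^{4\nu^{21}-\nu^{24}}$ to $E_S[r_S(\xi)]$, and $S^0$ is atypical with probability at most $e^{-\nu^{24}}$. So $\xi$ is produced with probability at least $(1-2N^{-8})\mu(\xi)r(\xi)/Z$. Now apply (9). ∎

### 4.4 The Weight of Every Array

**Lemma 4.7.** *Every sign array $X$ has weight at least $2^{-N^2-O(\nu)}$.*

**Proof:** All profiles and coefficients in this proof are those of $X$. In particular, $|\xi_a|\le\|X\|=N$.

Call a block *bad* if its profile is not good, or if it owns a coefficient with $|\xi_a|>\nu^2/40$. *Mark* the bad blocks and all their ancestors, and let $k$ be the number of marked blocks. Starting at the root, subdivide every marked nonleaf block. This partitions the array into a set $\mathcal F$ of at most $3k+1$ blocks, each of which is unmarked or a leaf.

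Call a coefficient *top* if it is initial or owned by a marked block. Let $\mathcal E$ be the sum of $\xi_a^2$ over the large top coefficients.

Let $Q$ be a block of side $L$ that is bad or belongs to $\mathcal F$. All its proper ancestors are marked. By Lemma 4.1(a), its profile $u_Q$ is the restriction to $Q$ of $\sum\xi_ah_a$, taken over the top coefficients that are initial or owned by blocks of side greater than $L$.

Write $u_Q=u'_Q+w_Q$, where $w_Q$ collects the large coefficients. Both parts lie in $V_Q$. Summing the bound of Lemma 4.1(a) over the ancestors gives $\|u'_Q\|_\infty=O(\sqrt{\nu/L})$. By orthonormality,

$$\sum_{Q\in\mathcal F}\|w_Q\|^2=\mathcal E,\qquad\sum_{Q\text{ bad, of side }L}\|w_Q\|^2\le\mathcal E\quad\text{for each }L.\tag{10}$$

We first bound $k$. If $u_Q$ is not good, then $\|w_Q\|_\infty\ge\nu^2/(2\sqrt L)$, and (2) gives $\|w_Q\|^2\ge\nu^4/12$. By (10), there are $O(\mathcal E/\nu^4)$ such blocks on each level. There are also $O(\mathcal E/\nu^4)$ blocks in all that own a coefficient with $|\xi_a|>\nu^2/40$. There are $O(\nu)$ levels, and each block has $O(\nu)$ ancestors. So

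$$k=O(\mathcal E/\nu^2).\tag{11}$$

Consider the event that exactly the marked nonleaf blocks escape, and that all coefficients and leaves are drawn to agree with $X$. On this event every query is answered correctly.

Below a block $Q\in\mathcal F$, Lemma 4.6 applies to every split. The ratios in that lemma telescope with the probabilities of the leaf contents, giving $2^{-|Q|}/P(u_Q)$. The factors $1-N^{-7}$, $1-\epsilon$ and $1-2\epsilon$ each occur at most $N^2$ times, so their product is at least $\frac12$. By (8), the event has probability at least

$$\tfrac12\,\epsilon^k\,e^{0.45\mathcal E}\prod_{a\text{ top}}\gamma_a(\xi_a)\prod_{Q\in\mathcal F}\frac{2^{-|Q|}}{P(u_Q)}.$$

By Lemma 4.1(c), $\prod_{a\text{ top}}\gamma_a(\xi_a)=\prod_{Q\in\mathcal F}G(u_Q)$. So this expression equals

$$\tfrac12\,2^{-N^2}\epsilon^k\,e^{0.45\mathcal E}\Big/\prod_{Q\in\mathcal F}\rho(u_Q).$$

By Lemma 4.3 and (10), it is at least

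$$2^{-N^2}\exp\big(0.45\,\mathcal E-\mathcal E/3-O(\nu k)-O(\nu)\big).$$

By (11), $\nu k=O(\mathcal E/\nu)$. For large $N$, the first three terms of the exponent therefore have a nonnegative sum. ∎

In summary,

**Theorem 4.1.** *The $N\times N$ bit arrays have a representation with $N^2+O(\log N)$ bits that answers every rangesum query exactly with $(\log N)^{O(1)}$ probes. Arrays of $b$-bit integers have a representation with $bN^2+O(b\log N)$ bits and $b(\log N)^{O(1)}$ probes.*

**Proof:** By Lemmas 4.5, 4.7 and 2.1, there is a sampler with $\nu^{O(1)}$ probes in which every bit array has weight at least $2^{-N^2-O(\nu)}$. Apply Theorem 3.1. For $b$-bit entries, store the $b$ bit planes separately. ∎

## 5 Conclusions

We have shown that, in the bit-probe model, exact two-dimensional rangesums on a bit array need only a constant number of words beyond the data. We used two techniques. The first turns any local sampler into a representation whose length is governed by the probability of the stored object. One may therefore design succinct structures with rejection sampling and auxiliary randomness, and pay no space for either. The second handles the dependence between row and column sums, by estimating it locally where the array is ordinary and charging it to large coefficients elsewhere.

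Our bounds concern probes and not running time. The decoder contains fixed maps that are independent of the data and are not counted as space. The encoder is an exhaustive search, and the exponent of $\log N$ in Theorem 4.1 is large. It is open to obtain the same redundancy with an explicit decoder and polynomial-time encoding.

Lemma 4.4 is specific to two dimensions. The fourth-order correction is a sum of $L^2$ terms of size about $L^{-2}$, so a polylogarithmic sample estimates it. In $d$ dimensions there are $L^d$ such terms. We do not know whether Theorem 4.1 holds for all arrays when $d\ge3$.
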